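# Wide Deep Inverse Priors Converge at Every Step Size and from Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Inverse Prior (DIP) solves an inverse problem by fitting an untrained network to a single observation. Its published guarantees concern continuous-time dynamics or small steps, started from a good initialization. We prove that overparametrization removes both requirements for the two-layer DIP with a fixed output layer and a softplus-type activation. At any width, the loss stays bounded whatever the step size. Once the width exceeds an explicit bound, linear in the rank of the forward operator and polynomial in the step size, gradient descent on the square loss converges to a zero-loss solution from every initialization, at an asymptotically exponential rate. The step may exceed the classical stability threshold by an arbitrary factor. Conversely, the width must in general grow at least linearly with the step size. The proof does not linearize the network at initialization. It uses the fact that the discretization error, in suitable coordinates, always has the same sign.

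## 1 Introduction

### 1.1 Problem Statement

We wish to recover $\bar x\in\mathbb R^n$ from
$$y=A\bar x+\epsilon ,$$
where $A\in\mathbb R^{m\times n}$ is a known nonzero operator and $\epsilon$ is noise. The component of $y$ orthogonal to $\mathrm{Im}(A)$ has no effect on training, so we take $y\in\mathrm{Im}(A)$.

The DIP method [21] looks for $\bar x$ among the outputs of a network whose input $u\in\mathbb R^d$ is held fixed. We study the model of Buskulic, Quéau and Fadili [4],
$$g(u,W)=\frac1{\sqrt k}V\phi(Wu),\qquad \mathcal L(W)=\frac1{2m}\|Ag(u,W)-y\|^2 ,$$
where $V\in\mathbb R^{n\times k}$ is random and frozen, and $W\in\mathbb R^{k\times d}$ is trained. They ask how large $k$ must be for training to succeed, and give a sufficient width for the gradient flow. The algorithm one runs, however, is
$$W_{t+1}=W_t-\eta\nabla\mathcal L(W_t).\tag{1}$$

The flow is a good model of (1) only when $\eta$ times the curvature of the loss stays below 2. Beyond this threshold the linearized network diverges. Yet, with the parameters reported in [4], the first experiment of that paper converges in cases where this product is about 13 (see Section 4). This raises a question that the flow cannot answer: *can width compensate for an arbitrarily large step size, and how much width does it take?*

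### 1.2 Contributions

We answer the first part positively for a class of convex activations that contains the softplus, and we give polynomial upper and lower bounds for the second.

Let $s=\eta\|A\|^2/m$ be the normalized step size, so that the classical theory covers $s\lesssim1$. We first show that the loss along (1) never blows up. We then show that it converges to zero, from every initialization, as soon as $k$ exceeds a bound that is linear in the rank of $A$ and polynomial in $s$. The weights converge as well, and the rate is eventually exponential. For large $s$ this happens outside the lazy regime, however wide the network is. Finally, we show that a width of order $s\cdot\mathrm{rank}(A)$ is in general necessary.

### 1.3 Relation to Prior Work

**Deep Inverse Prior.** The analysis of [4] was extended to general losses and nonlinear operators in [2]. The closest result to ours is [3], which treats gradient descent. It assumes bounded iterates, a good initialization, and a step below the inverse of a Lipschitz constant of the gradient. Guarantees for the frozen-output ReLU model [22] and for convolutional generators [11, 12] also use stable steps and a random initialization.

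**Gradient Descent with Large Steps.** Beyond the threshold, the loss of a wide network may rise and then fall while the curvature drops. This is the catapult effect of Lewkowycz et al. [14], related to the edge of stability [7]. It has been analyzed for factorizations [24] and quadratic models [19, 27], in a bounded window of step sizes. General convergence theorems beyond the threshold are local, near a manifold of minima [10, 17, 18]. Arbitrary steps have been handled for the logistic loss on separable data [5, 26], where the loss is Lipschitz in the outputs and its curvature vanishes as the data are fitted. The square loss has neither property.

**Tools.** Viewing a reparametrized gradient flow as a mirror flow is classical, see [15]. Even et al. [9] describe large steps on diagonal linear networks as mirror descent with a changing potential, and Lemma 1 is in that spirit. The energy in Lemma 2 couples consecutive iterates, an idea also used in [16]. Lemma 6 uses the tubular coordinates of [17] and an approximate invariant modeled on the self-stabilization mechanism of [8]. The avoidance of unstable solutions follows [1, 13]. The main new ingredient is the global argument of Lemmas 2–4.

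## 2 DIP Guarantees

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $V_i$ for the $i$-th column of $V$, and $x_+=\max(x,0)$. We set $\mathcal Y=\mathrm{Im}(A)$ and $r=\dim\mathcal Y$. The ratio of the largest to the smallest nonzero singular value of $A$ is $\kappa$. The Jacobian of $g(u,\cdot)$ is $\mathcal J$. For quantities indexed by the neurons, $\operatorname{av}[x]=\frac1k\sum_{i=1}^kx_i$, with products taken index by index. Finally,
$$y_t=Ag(u,W_t),\qquad \bar y=A\bar x,\qquad s=\frac{\eta\|A\|^2}{m},\qquad \bar s=s+2 .$$

### 2.2 Main Result

**Standing Assumptions.**

> **A-1.** $\|u\|=1$.
>
> **A-2.** The columns of $V$ are iid and symmetric, with a density and identity covariance. There is $D\ge1$ such that, for every unit vector $\xi$, the density of $\langle V_i,\xi\rangle$ is at most $D$ and $\mathbb E\exp(\langle V_i,\xi\rangle^2/D^2)\le2$.
>
> **A-3.** $\phi$ is real-analytic, $\phi(-\infty)=0$, $\phi'(+\infty)=1$, and $0<\phi''\le B\phi'$ for some $B>0$.

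Assumption A-2 holds, with an absolute $D$, for iid entries that are standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$. Assumption A-3 holds with $B=1$ for the softplus $\log(1+e^z)$ and for $(z+\sqrt{z^2+4})/2$. It implies that $\phi$ maps $\mathbb R$ onto $(0,\infty)$, that $\log\phi'$ is $B$-Lipschitz and, by integration, that
$$0<\phi'\le\min(1,B\phi).\tag{2}$$
Nothing is assumed about $W_0$, and the iterates are not assumed to be bounded.

**Theorem 1.** *Fix any step size $\eta>0$. There are constants $C,c>0$, depending only on $B$ and $D$, such that the following holds.*

*(i) For any $k\ge1$, almost surely in $V$, the outputs $g(u,W_t)$ form a bounded sequence for every $y$ and every $W_0$.*

*(ii) Suppose that*
$$k\ \ge\ C\Big(r\,\bar s\log^2\bar s+\kappa^4\,\frac{\|y\|^2}{\|A\|^2}\,\bar s^{\,6}\log^7\bar s\Big).\tag{3}$$
*Then, with probability at least $1-4\exp(-ck/(\bar s\log\bar s))$ over $V$, for every $W_0$ the iterates (1) converge to some $W_\infty$ with $\mathcal L(W_\infty)=0$. Moreover, there are $C',c'>0$, depending on the trajectory, such that for all $t\ge0$*
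$$\|W_t-W_\infty\|\le C'e^{-c't},\qquad \|y_t-\bar y\|\le\|\epsilon\|+C'e^{-c't}.$$

*(iii) For every $V$ and $y$, and Lebesgue-almost every $W_0$, if the iterates converge to a zero-loss point $W_\infty$, then*
$$\frac\eta m\|A\mathcal J(W_\infty)\|^2\le2 .\tag{4}$$
*For the softplus, no zero-loss point satisfies (4) when*
$$k<\frac{\eta}{8m}\min\Big(\|y\|^2,\ \min_i\|AV_i\|^2\Big).\tag{5}$$

We comment on the statement before proving it.

- **Width and step size.** Take $A$ with orthonormal rows, $\|y\|^2\asymp m$, Gaussian $V$ and $m\gtrsim\log k$. For the softplus, $k\gtrsim m\bar s^6\log^7\bar s$ is sufficient and $k\gtrsim ms$ is necessary. The dependence on $m$ is therefore optimal, while the exponent of $s$ is only located between 1 and 6. For given $s$, $r$, $\kappa$ and $\|y\|/\|A\|$, the dimensions $n$ and $d$ play no role.

- **Training is not lazy.** Let $W_0$ be standard Gaussian and $C_{\phi'}^2=\mathbb E_{z\sim\mathcal N(0,1)}\phi'(z)^2$. By the law of large numbers, $\frac\eta m\|A\mathcal J(W_0)\|^2\to C_{\phi'}^2s$ as $k\to\infty$. By (4), training divides the norm of the tangent kernel by at least about $C_{\phi'}^2s/2$. For large $s$, no argument that keeps the Jacobian near its initial value, as in [4, 6], can prove (ii).

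- **Recovery.** Claim (ii) gives the prediction bound $\|y_t-\bar y\|\le2\|\epsilon\|$ of [4] for all large $t$ when $\epsilon\neq0$. If $A$ is injective and $\epsilon=0$, the outputs converge to $\bar x$.

- **The rate is asymptotic.** We do not bound the length of the transient. No bound can be uniform in $W_0$, because the gradient is arbitrarily small when all entries of $W_0u$ are very negative.

## 3 Proof

Set
$$z^t=W_tu,\qquad h^t=\phi(z^t),\qquad a_i=\sqrt{\eta/m}\,AV_i,\qquad \zeta=\sqrt{\eta/(mk)}\,y .$$
By A-1, $W_t=W_0+(z^t-z^0)u^\top$, and (1) becomes
$$z_i^{t+1}=z_i^t-\phi'(z_i^t)\langle a_i,\rho_t\rangle,\qquad \rho_t=\rho(z^t),\qquad \rho(z)=\operatorname{av}[\phi(z)a]-\zeta .\tag{6}$$
This is gradient descent with unit step on $L(z)=\frac k2\|\rho(z)\|^2=\eta\mathcal L(W)$.

For $w\in[0,1]^k$, let $K(w)=\operatorname{av}[w\,aa^\top]$, acting on $\mathcal Y$. At a zero of $L$, the Hessian of $L$ has the same nonzero eigenvalues as
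$$K(\phi'(z)^2)=\tfrac\eta mA\mathcal J\mathcal J^\top A^\top .$$
We call a time $t$ *flat* if $K(\phi'(z^t))\preceq\mathrm{Id}$.

Let $\psi$ be a primitive of $1/\phi'$. It is an increasing concave bijection of $\mathbb R$. The function $\chi=\phi\circ\psi^{-1}$ has derivative $(\phi'\circ\psi^{-1})^2$. It is thus convex, with $\chi(-\infty)=0$ and $0<\chi'\le\min(1,B\chi)$. Define
$$\lambda_t=-\sum_{\tau<t}\rho_\tau\in\mathcal Y,\qquad \omega_i^t=\langle a_i,\lambda_t\rangle-\psi(z_i^t),$$
so that
$$h_i^t=\chi\big(\langle a_i,\lambda_t\rangle-\omega_i^t\big).\tag{7}$$

One may picture neuron $i$ as a soft wall, placed at $\langle a_i,\lambda\rangle=\omega_i$, which pushes $\lambda_t$ back. Under the gradient flow the walls would stay fixed. Under (6) they can only recede (Lemma 1). We denote by
$$I=\{i:\ \sup_t\omega_i^t<\infty\}$$
the set of walls that travel a finite distance.

For parameters $q\in(0,1/6]$ and $\alpha>0$, set $\beta=q^{-1/2}$ and $\gamma=q\alpha/(3B)$. We use the following deterministic conditions.

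- **(C1)** For every $P\subset\{1,\dots,k\}$, the number 2 is not an eigenvalue of $K(\mathbf 1_P)$.
- **(C2)** Every vector of $\mathcal Y$ is a nonnegative combination of the $a_i$.
- **(C3)** $K(w)\preceq\mathrm{Id}$ whenever $w\in[0,1]^k$ and $\operatorname{av}[w]\le3q$.
- **(C4)** For every unit $v\in\mathcal Y$, at most $qk$ indices satisfy $|\langle a_i,v\rangle|<\alpha$.
- **(C5)** $(1+\beta/\alpha)\|\zeta\|<\gamma/4$.

Condition (C3) implies that, for every unit $v\in\mathcal Y$,
$$\#\{i:|\langle a_i,v\rangle|>\beta\}\le qk .\tag{8}$$
Otherwise, weights of average $q$ supported on this set would give $\langle v,K(w)v\rangle>1$.

We first derive the theorem from seven lemmas, which are proved afterwards.

**Proof of (i).** For each $P$, $\det(2\,\mathrm{Id}-K(\mathbf 1_P))$ is a polynomial in $V$ that does not vanish at $V=0$. Hence (C1) holds almost surely, and Lemma 2 applies.

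**Proof of (ii).** *Step 1: checking the conditions.* Let $C_0$ be the constant of Lemma 7. Put $q_0=c_1/(\bar s\log\bar s)$, where $c_1\le1/6$ depends only on $D$ and is small enough that $C_0sq\log(1/q)\le1$ for all $q\le q_0$. By (3), we can choose $q\in[q_0/2,q_0]$ with $qk$ an integer, and this $q$ satisfies the hypothesis of Lemma 7. We work on the event of that lemma, intersected with (C1). There (C2) holds, so by Lemmas 5 and 6 it suffices to prove
$$\sum_t\|z^{t+1}-z^t\|^2<\infty .\tag{9}$$

For a unit $v\in\mathcal Y$ we have $\langle a_i,v\rangle=\varsigma\langle V_i,\xi\rangle$, with $\xi$ a unit vector of $\ker(A)^\perp$ and $\sqrt s/\kappa\le\varsigma\le\sqrt s$. If $s\le1/C_0$, all times are flat by Lemma 7(a), and (9) follows from Lemma 3(a).

Assume now that $s>1/C_0$. Lemma 7(b,c) gives (C3) and (C4) with $\alpha=q\sqrt s/(32D\kappa)\le\beta$. Condition (C5) then follows from
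$$\|\zeta\|<\frac{\gamma\alpha}{8\beta}=\frac{q^{3/2}\alpha^2}{24B}.$$
Since $\|\zeta\|^2=s\|y\|^2/(k\|A\|^2)$, this requires $k$ to exceed a constant times $\kappa^4q^{-7}s^{-1}\|y\|^2/\|A\|^2$, which (3) guarantees.

*Step 2: proof of (9) under (C1)–(C5).* If $(\lambda_t)$ has a cluster point and $(a_i)_{i\in I}$ spans $\mathcal Y$, Lemma 5(a) gives $\sum_t\|\rho_t\|^2<\infty$, hence (9). In the remaining cases we show that:

1. every sufficiently large $t$ with $\|\rho_t\|\le4\gamma$ is flat;
2. $\|\rho_t\|\le4\gamma$ for infinitely many $t$.

The norm of the residual does not increase at a flat time, by Lemma 3(a). These two facts therefore imply, by induction, that all large times are flat. Lemma 3(a) then gives (9).

If $\|\lambda_t\|\to\infty$, the two facts are Lemma 3(b) and Lemma 4.

Otherwise, $(\lambda_t)$ has a cluster point and $(a_i)_{i\in I}$ lies in a hyperplane of $\mathcal Y$. Then $|I|\le qk$ by (C4). Let $R$ be as in Lemma 3(b), which proves fact 1 when $\|\lambda_t\|\ge R$. If $\|\lambda_t\|<R$ and $t$ is large, Lemma 1(b) gives $\phi'(z_i^t)\le q$ for all $i\notin I$. Thus $\operatorname{av}[\phi'(z^t)]\le2q$, and $t$ is flat by (C3).

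For fact 2, take a subsequence along which $\lambda_t$ is bounded. By Lemma 1(b), along this subsequence $h^t$ and $\rho_t$ are bounded, $h_i^t\to0$ for $i\notin I$, and $\langle a_i,\rho_t\rangle\to0$ for $i\in I$. Therefore
$$\langle\rho_t+\zeta,\rho_t\rangle=\operatorname{av}\big[h^t\langle a,\rho_t\rangle\big]\to0 ,$$
and $\limsup\|\rho_t\|\le\|\zeta\|<4\gamma$ along the subsequence.

**Proof of (iii).** The map $\Phi(z)=z-\nabla L(z)$ is analytic, and $D\Phi(z)\to\mathrm{Id}$ when all $z_i\to-\infty$. So $\Phi$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $\Phi$ are null.

Let $z^*$ be a zero of $L$ that violates (4). The symmetric matrix $D\Phi(z^*)$ has a nontrivial expanding subspace $E$, and has norm at most 1 on $E^\perp$. Consider two points in a small closed ball around $z^*$ whose difference has an $E$-component at least as long as its $E^\perp$-component. Their images have the same property, and the $E$-component grows by at least a fixed factor larger than 1.

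Consequently, the closed set of points whose orbit stays in the ball meets each translate of $E$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all these points $z^*$. Taking preimages under the iterates of $\Phi$ proves (4) for almost every $z^0$, hence for almost every $W_0$.

For the softplus, $\phi'=1-e^{-\phi}\ge\frac12\min(\phi,1)$. Let $\rho(z)=0$, $h=\phi(z)$ and $K=K(\phi'(z)^2)$. If some $h_i\ge1$, then $\|K\|\ge\|a_i\|^2/(4k)$. Otherwise
$$\|\zeta\|^4=\operatorname{av}[h\langle a,\zeta\rangle]^2\le\operatorname{av}[h^2\langle a,\zeta\rangle^2]\le4\|K\|\,\|\zeta\|^2 .$$
In both cases (5) gives $\|K\|>2$. ∎

We turn to the lemmas.

**Lemma 1 (The walls recede).**

*(a) For each $i$ and $t$, there is $\tilde z$ between $z_i^t$ and $z_i^{t+1}$ such that*
$$\omega_i^{t+1}-\omega_i^t=\frac{\phi''(\tilde z)}{2\phi'(\tilde z)^2}\,(z_i^{t+1}-z_i^t)^2\ge0 .$$

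*(b) Let $\mathcal T$ be an infinite set of times on which $\lambda_t$ is bounded. Then $h^t$ and $\rho_t$ are bounded on $\mathcal T$. For $i\notin I$, $z_i^t\to-\infty$ along $\mathcal T$. For $i\in I$, $\sum_{t\in\mathcal T}\langle a_i,\rho_t\rangle^2<\infty$.*

*Proof.* (a) By (6), $\psi'(z_i^t)(z_i^{t+1}-z_i^t)=\langle a_i,\lambda_{t+1}-\lambda_t\rangle$. Apply Taylor's formula to $\psi$, using $\psi''=-\phi''/\phi'^2$.

(b) The first two assertions follow from (7) and (a). For $i\in I$ and $t\in\mathcal T$, the point $z_i^t$ stays in a compact interval by (7), and so does $z_i^{t+1}$ by (6). Since $\phi'$ and $\phi''$ are positive and continuous, (a) gives $\omega_i^{t+1}-\omega_i^t\ge c\langle a_i,\rho_t\rangle^2$ on $\mathcal T$ for some $c>0$. The left side is summable. ∎

**Lemma 2 (No blow-up).** *Under (C1), $\sup_{t,i}z_i^t<\infty$. In particular, $h^t$ and $\rho_t$ are bounded.*

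*Proof.* Suppose not. Choose times $t_j\to\infty$ such that
$$M_j:=\max_iz_i^{t_j}=\max_{t\le t_j}\max_iz_i^t\to\infty .$$
After a diagonal extraction, for every $i$ and every integer $\tau\le0$,
$$z_i^{t_j+\tau}/M_j\to p_i^\tau\in[-\infty,1],\qquad \phi'(z_i^{t_j+\tau})\to\sigma_i^\tau\in[0,1].$$
We have $\max_ip_i^0=1$. Also $\sigma_i^\tau=1$ if $p_i^\tau>0$, and $\sigma_i^\tau=0$ if $p_i^\tau<0$. Put
$$x^\tau=(p^\tau)_+,\qquad \varrho^\tau=\operatorname{av}[x^\tau a],\qquad \delta_i^\tau=-\langle a_i,\varrho^\tau\rangle .$$
By A-3, $\rho_{t_j+\tau}/M_j\to\varrho^\tau$. Hence
$$p_i^{\tau+1}=p_i^\tau+\sigma_i^\tau\delta_i^\tau\qquad(\tau<0).\tag{10}$$

A negative coordinate never moves again. The set $\{i:p_i^\tau<0\}$ therefore increases with $\tau$, and is constant for $\tau\le\tau_0$, for some $\tau_0\le0$. Fix $\tau<\tau_0$, drop the index $\tau$, and mark time $\tau+1$ by a prime. Then
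$$x'=x+\sigma\delta,\qquad (1-\sigma)x=0,\qquad \varrho'=(\mathrm{Id}-K(\sigma))\varrho .$$
It follows that
$$\operatorname{av}[x'^2]-\operatorname{av}[x^2]=\operatorname{av}[(x+x')\sigma\delta]=-\langle\varrho+\varrho',\varrho\rangle-\operatorname{av}[\sigma(1-\sigma)\delta^2].$$
So the energy $\mathcal E=\operatorname{av}[x^2]-\frac12\|\varrho\|^2$ satisfies
$$\mathcal E-\mathcal E'=\tfrac12\|(2\,\mathrm{Id}-K(\sigma))\varrho\|^2+\operatorname{av}\big[\sigma(1-\sigma)\langle a,\varrho\rangle^2\big].$$

If the right side vanishes for some $\sigma\in[0,1]^k$ and $\varrho\in\mathcal Y$, then $K(\mathbf 1_{\{\sigma=1\}})\varrho=K(\sigma)\varrho=2\varrho$, and (C1) forces $\varrho=0$. By compactness and homogeneity, the right side is at least $c\|\varrho\|^2$ for some $c>0$. Since $\mathcal E^\tau$ is bounded, $\varrho^\tau\to0$ as $\tau\to-\infty$.

By Lemma 1(a), $\langle a_i,\lambda_t\rangle\ge\psi(z_i^t)+\omega_i^0$. Hence, for large $j$, $\langle a_i,\lambda_{t_j+\tau}\rangle>0$ for all $i$ with $x_i^\tau>0$. The convex hull of these $a_i$ thus avoids the origin. There are finitely many index sets, so $\|\varrho^\tau\|\ge c\operatorname{av}[x^\tau]$ with $c>0$ independent of $\tau$.

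We conclude that $x^\tau\to0$ and $\mathcal E^\tau\to0$ as $\tau\to-\infty$. By monotonicity, $\mathcal E^\tau\le0$ for $\tau<\tau_0$. On the other hand,
$$\|\varrho\|^2=-\operatorname{av}[x\sigma\delta]=\operatorname{av}[x^2]-\operatorname{av}[xx']\le\operatorname{av}[x^2],$$
so $\mathcal E\ge\frac12\operatorname{av}[x^2]$. Thus $x^\tau=0$ for $\tau<\tau_0$. By (10), $p^\tau$ is then constant up to $\tau=0$, which contradicts $\max_ip_i^0=1$. ∎

**Lemma 3 (Flat times).**

*(a) If $t$ is flat, then $\|\rho_{t+1}\|\le\|\rho_t\|$. If all large $t$ are flat, then (9) holds.*

*(b) Under (C3)–(C5), there is $R$, depending on $z^0$, such that $t$ is flat whenever $\|\lambda_t\|\ge R$ and $\|\rho_t\|\le4\gamma$.*

*Proof.* (a) By the mean value theorem, $\rho_{t+1}=(\mathrm{Id}-K(w))\rho_t$, where $w_i=\phi'(z_i^t)\phi'(\tilde z_i)\le\phi'(z_i^t)$ and $\tilde z_i$ lies between $z_i^t$ and $z_i^{t+1}$. At a flat time, $0\preceq K(w)\preceq\mathrm{Id}$. Since $\log\phi'$ is $B$-Lipschitz,
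$$\|\rho_t\|^2-\|\rho_{t+1}\|^2\ge\langle\rho_t,K(w)\rho_t\rangle\ge\frac1k\,e^{-B\|z^{t+1}-z^t\|}\,\|z^{t+1}-z^t\|^2 .$$
If all large times are flat, the residuals are bounded, and so are the steps. Summing gives (9).

(b) Let $v=\lambda_t/\|\lambda_t\|$. If $\langle a_i,v\rangle=-b<0$, then by (7) and Lemma 1(a),
$$h_i^t\,b\le b\,\chi(-bR-\omega_i^0).$$
The right side tends to 0 as $R\to\infty$, uniformly in $b\in[0,\|a_i\|]$, as one sees by separating $b\le R^{-1/2}$ from $b>R^{-1/2}$. For $R$ large we therefore have
$$\operatorname{av}\big[h^t|\langle a,v\rangle|\big]\le\langle v,\rho_t+\zeta\rangle+\gamma\le6\gamma .$$
By (2) and (C4), $\operatorname{av}[\phi'(z^t)]\le q+6B\gamma/\alpha=3q$. Condition (C3) concludes. ∎

The next lemma rules out an endless sequence of large oscillations. An unstable step must pull $\lambda_t$ back towards the origin, so such steps are rare when $\lambda_t$ escapes. We measure progress by a Lipschitz envelope of a convex potential, so that the loss of progress in an unstable step is at most proportional to this pull.

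**Lemma 4 (The residual becomes small).** *Assume (C1) and (C3)–(C5). If $\|\lambda_t\|\to\infty$, then $\|\rho_t\|\le4\gamma$ for infinitely many $t$.*

*Proof.* Suppose that $\|\rho_t\|>4\gamma$ for all large $t$. By (C5), we can fix $\theta\in(0,q/(2B)]$ such that $\gamma_0=\|\zeta\|+\theta\max_i\|a_i\|$ satisfies
$$(1+\beta/\alpha)\gamma_0\le\gamma/4 .\tag{11}$$
Choose $t_j\to\infty$ with $\|\lambda_{t_j}\|=\max_{t\le t_j}\|\lambda_t\|$ and $\lambda_{t_j}/\|\lambda_{t_j}\|\to v$. Let $P=\{i:\langle a_i,v\rangle\ge0\}$.

*The potential.* Put $X(p)=\int_{-\infty}^p(\chi-\theta)_+$. Define $\Omega$ on $[0,\infty)$ by $\Omega(0)=0$ and $\Omega'(x)=\min(x/2,\gamma)$. For $\mu\in\mathcal Y$, set
$$f_t(\mu)=\operatorname{av}\big[\mathbf 1_PX(\langle a,\mu\rangle-\omega^t)\big],\qquad U_t=\min_{\mu\in\mathcal Y}\big\{f_t(\mu)+\Omega(\|\lambda_t-\mu\|)\big\}.$$
Lemma 1(a) gives $0\le f_{t+1}\le f_t$. By Lemma 2, there is a constant $M$ with $0\le U_t\le f_t(\lambda_t)\le M$ for all $t$.

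Fix an integer $T$ and consider the window $t_j-T\le t<t_j$. The increments of $\lambda_t$ are bounded, by Lemma 2. For $i\notin P$ we thus have $\langle a_i,\lambda_t\rangle\to-\infty$ on the window as $j\to\infty$, so $h_i^t\le\theta$ for large $j$. Consequently $G_t=\nabla f_t(\lambda_t)$ satisfies
$$\|G_t-\rho_t\|\le\gamma_0\quad\text{on the window, for large }j.\tag{12}$$
By the definition of $P$, $\langle v,G_t\rangle\ge0$. Set $\pi_t=\gamma_0+\frac\beta\alpha\langle v,G_t\rangle$.

*One step.* Fix $t$ in the window. Let $\mu$ attain the minimum in $U_t$, and put $e=\lambda_t-\mu$ and $G'=\nabla f_t(\mu)$. Optimality gives $G'=ce$ with $c=\min(1/2,\gamma/\|e\|)$. In particular $\|G'\|\le\gamma$. We claim that
$$\|e-\rho_t\|\le(1-c)\|e\|+\pi_t .\tag{13}$$

Write $G_t=\operatorname{av}[\ell a]$ and $G'=\operatorname{av}[\ell'a]$, where $\ell_i$ and $\ell_i'$ are the values at $\lambda_t$ and at $\mu$ of
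$$\mathbf 1_P(i)\big(\chi(\langle a_i,\cdot\rangle-\omega_i^t)-\theta\big)_+ .$$
Then $\ell_i-\ell_i'=w_i\langle a_i,e\rangle$ with $w_i\in[0,1]$, where we take $w_i=0$ if $\ell_i=\ell_i'$. If $\ell_i'>\ell_i$, the convexity of $\chi$ and the bound $\chi'\le B\chi$ give $w_i\le B(\ell_i'+\theta)$.

Let $v'\in\mathcal Y$ be a unit vector with $\langle v',e-G_t\rangle=\|e-G_t\|$, and let
$$S=\{i:\ \langle a_i,v\rangle\ge\alpha,\ \ |\langle a_i,v'\rangle|\le\beta,\ \ \ell_i\ge\ell_i'\}.$$
By (C4) and (8), at most $2qk$ indices have $|\langle a_i,v\rangle|<\alpha$ or $|\langle a_i,v'\rangle|>\beta$. Every other $i\notin S$ with $w_i\ne0$ has $\langle a_i,v\rangle\ge\alpha$ and $\ell_i'>\ell_i$. Hence
$$\operatorname{av}[\mathbf 1_{S^c}w]\le2q+B\theta+\frac B\alpha\langle v,G'\rangle\le2q+\frac q2+\frac q3<3q .$$
By (C3), $K=K(\mathbf 1_{S^c}w)$ satisfies $0\preceq K\preceq\mathrm{Id}$. Since $c\le1/2$, this gives $\|(1-c)\mathrm{Id}-K\|\le1-c$. Now
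$$e-G_t=\big((1-c)\mathrm{Id}-K\big)e-\operatorname{av}[\mathbf 1_S(\ell-\ell')a].$$
Taking the inner product with $v'$ yields
$$\|e-G_t\|\le(1-c)\|e\|+\beta\operatorname{av}[\mathbf 1_S\ell]\le(1-c)\|e\|+\frac\beta\alpha\langle v,G_t\rangle .$$
Together with (12), this proves (13).

We now use $\mu$ as a competitor in $U_{t+1}$. Since $\lambda_{t+1}-\mu=e-\rho_t$, and $\Omega$ is increasing and $\gamma$-Lipschitz,
$$U_{t+1}\le U_t+\Omega\big((1-c)\|e\|\big)-\Omega(\|e\|)+\gamma\pi_t .$$
If $\|e\|\ge2\gamma$, then $(1-c)\|e\|=\|e\|-\gamma\ge\gamma$, and the difference of the two values of $\Omega$ is at most $-\gamma^2/2$. If $\|e\|<2\gamma$, this difference is nonpositive, and (13) gives $4\gamma<\|\rho_t\|\le\frac32\|e\|+\pi_t$, so $\pi_t>\gamma$. In both cases,
$$U_{t+1}\le U_t-\frac{\gamma^2}2+\frac{3\gamma}2\,\pi_t .\tag{14}$$

*Summation.* The choice of $t_j$ gives $\langle\lambda_{t_j},\lambda_{t_j-T}-\lambda_{t_j}\rangle\le0$. The vector $\lambda_{t_j-T}-\lambda_{t_j}$ is bounded and equals the sum of the $\rho_t$ over the window. Hence $\sum_t\langle v,\rho_t\rangle\le o(1)$ as $j\to\infty$, the sum being over the window. By (11) and (12),
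$$\sum_t\pi_t\le T(1+\beta/\alpha)\gamma_0+o(1)\le T\gamma/4+o(1).$$
Summing (14) and letting $j\to\infty$ gives $T\gamma^2/8\le M$. Since $T$ is arbitrary, this is a contradiction. ∎

**Lemma 5 (Convergence of the iterates).**

*(a) If $(\lambda_t)$ has a cluster point and $(a_i)_{i\in I}$ spans $\mathcal Y$, then $\lambda_t$ converges and $\sum_t\|\rho_t\|^2<\infty$.*

*(b) Under (C2) and (9), $z^t$ converges and $\sum_t\|\rho_t\|^2<\infty$. In particular, the limit is a zero of $L$.*

*Proof.* (a) By Lemma 1(b), $\|\rho_t\|^2$ is summable over any set of times on which $\lambda_t$ is bounded. By (7), every cluster point of $(\lambda_t)$ is then a zero of
$$\lambda\mapsto\frac1k\sum_{i\in I}\chi(\langle a_i,\lambda\rangle-\omega_i^\infty)\,a_i-\zeta,\qquad \omega_i^\infty=\lim_t\omega_i^t .$$
This map is strictly monotone on $\mathcal Y$, so there is exactly one cluster point $\lambda_*$.

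If $\lambda_t$ did not converge, there would be infinitely many $t$ with $\|\lambda_t-\lambda_*\|\le1<\|\lambda_{t+1}-\lambda_*\|$. Along these times $\lambda_t\to\lambda_*$ and $\rho_t\to0$, which is impossible. So $\lambda_t$ converges, and summability holds over all times.

(b) By (C2), $\zeta-\operatorname{av}[a]$ is a nonnegative combination of the $a_i$. Hence $\zeta=\operatorname{av}[h^*a]$ for some $h^*$ with positive entries. Define
$$F_i(z)=\int_{\phi^{-1}(h_i^*)}^z\frac{\phi-h_i^*}{\phi'} .$$
This function is nonnegative and coercive, and A-3 gives $F_i''\le1+Bh_i^*/\phi'$.

Let $\Delta=z^{t+1}-z^t$. By (9), for large $t$ we have $\phi'\ge\phi'(z_i^t)/2$ between $z_i^t$ and $z_i^{t+1}$. Taylor's formula and (6) give
$$F_i(z_i^{t+1})-F_i(z_i^t)\le-(h_i^t-h_i^*)\langle a_i,\rho_t\rangle+\tfrac12\Delta_i^2+Bh_i^*\,|\Delta_i|\,|\langle a_i,\rho_t\rangle| .$$
The first term averages to $-\|\rho_t\|^2$. By Young's inequality, the average of the right side is at most $-\frac12\|\rho_t\|^2+C\|\Delta\|^2$, with $C$ independent of $t$. By (9) and coercivity, $z^t$ is bounded.

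Lemma 1(a) and (9) now show that every $\omega_i^t$ converges. The $a_i$ span $\mathcal Y$, so $\lambda_t$ is bounded. Part (a) applies, and (7) gives the convergence of $z^t$. ∎

The limit may have a Hessian eigenvalue exactly equal to 2, so the exponential rate needs an argument.

**Lemma 6 (Exponential rate).** *If the $a_i$ span $\mathcal Y$, $z^t\to z^\infty$ and $\sum_t\|\rho_t\|^2<\infty$, then $z^t$ converges exponentially fast.*

*Proof.* Translate so that $z^\infty=0$, and consider only large $t$. Constants in this proof may depend on the trajectory but not on $t$.

Since $D\rho(0)$ is onto, $\mathcal Z=\{\rho=0\}$ is a smooth manifold near 0. Its tangent space at $p$ is the kernel of $H(p)=\nabla^2L(p)$. Write $z^t=p_t+\nu_t$, with $p_t$ the nearest point of $\mathcal Z$. Then $\|\nu_t\|\le C\|\rho_t\|$, so $\sum_t\|\nu_t\|^2<\infty$.

Let $P(p)$ be the tangent projector. Let $\Pi_-(p)$, $\Pi_0(p)$ and $\Pi_+(p)$ be the spectral projectors of $H(p)$ that continue those of $H(0)$ for $(0,2)$, $\{2\}$ and $(2,\infty)$. All are smooth in $p$. Dropping the index $t$, set
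$$x=\Pi_0\nu,\qquad \nu_\pm=\Pi_\pm\nu,\qquad b=\|\nu_-\|^2+\|\nu_+\|^2,\qquad N=\|p\|^2+\|\nu\|^2 .$$
Let $T=D^3L(0)$, view $T[\nu,\nu]$ as a vector, and mark time $t+1$ by a prime. Taylor's formula gives
$$z'=p+(\mathrm{Id}-H(p))\nu-\tfrac12T[\nu,\nu]+O(\|\nu\|^2\sqrt N).$$
The nearest-point map is constant on the normal fiber through $p$, and its derivative within distance $O(\|\nu\|)$ of $p$ is $P(p)+O(\|\nu\|)$. This gives the first line below. The other two follow because the projectors at $p'$ and $p$ differ by $O(\|\nu\|^2)$:
$$\begin{aligned}
p'&=p-\tfrac12P(p)T[\nu,\nu]+O(\|\nu\|^2\sqrt N),\\
x'&=(\mathrm{Id}-H(p))x-\tfrac12\Pi_0(p)T[\nu,\nu]+O(\|\nu\|^2\sqrt N),\\
\nu_\pm'&=(\mathrm{Id}-H(p))\nu_\pm+O(\|\nu\|^2).
\end{aligned}$$
The matrix $\mathrm{Id}-H(p)$ uniformly contracts the range of $\Pi_-$ and uniformly expands that of $\Pi_+$. So $Q=\|\nu_-\|^2-\|\nu_+\|^2$ satisfies
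$$Q'\le Q-cb+C\|\nu\|^2N .\tag{15}$$

Next, $P(p)p=p+O(\|p\|^2)$. Also $x=\Pi_0(0)x+O(\|p\|\|x\|)$ and $(H(0)-2\,\mathrm{Id})\Pi_0(0)=0$. Hence $(H(p)-2\,\mathrm{Id})x=O(\|p\|\|x\|)$ and
$$\langle x,(H(p)-2\,\mathrm{Id})x\rangle=T[p,x,x]+O(\|p\|^2\|x\|^2).$$
Squaring the expansions of $p'$ and $x'$, we obtain
$$\begin{aligned}
\|p'\|^2&=\|p\|^2-T[p,\nu,\nu]+O(\|\nu\|^2N),\\
\|x'\|^2&=\|x\|^2+2T[p,x,x]+T[x,\nu,\nu]+O(\|\nu\|^2N).
\end{aligned}$$
Replacing $\nu$ by $x$ in the cubic terms costs $O(\sqrt b\,\|\nu\|\sqrt N)=O(b+\|\nu\|^2N)$. Moreover $x'=-x+O(\|\nu\|\sqrt N)$, so $T[x',x',x']=-T[x,x,x]+O(\|\nu\|^2N)$. All cubic terms therefore cancel in the increment of
$$\mathcal H=\|x\|^2+2\|p\|^2+\tfrac12T[x,x,x],$$
which leaves
$$|\mathcal H'-\mathcal H|\le C(b+\|\nu\|^2N).\tag{16}$$

Let $S_t=\sum_{\tau\ge t}b_\tau$ and $R_t=\sum_{\tau\ge t}\|\nu_\tau\|^2N_\tau$, both finite. We have $\mathcal H_t\to0$ and $N\le2\mathcal H+b$. Summing (16) gives $N_\tau\le C(S_t+R_t)$ for all $\tau\ge t$. Thus
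$$R_t\le C(S_t+R_t)\sum_{\tau\ge t}\|\nu_\tau\|^2,$$
so $R_t\le o(1)\,S_t$. Summing (15) gives $cS_t\le b_t+CR_t$. For large $t$ it follows that $S_t\le Cb_t=C(S_t-S_{t+1})$. Hence $S_t$ decays geometrically, and so does $N_t\le CS_t$. ∎

**Lemma 7 (Random output layer).** *There are $C_0,C,c>0$, depending only on $D$, with the following property. Let $q\le1/6$, with $qk$ an integer and $qk\ge Cr\log(1/q)$. With probability at least $1-4e^{-cqk}$, condition (C2) holds and, for every unit $\xi\in\ker(A)^\perp$:*

*(a) $\frac1k\sum_i\langle V_i,\xi\rangle^2\le C_0$;*

*(b) $\frac1k\sum_iw_i\langle V_i,\xi\rangle^2\le C_0q\log(1/q)$ for all $w\in[0,1]^k$ with $\operatorname{av}[w]\le3q$;*

*(c) at most $qk$ indices satisfy $|\langle V_i,\xi\rangle|<\alpha_0$, where $\alpha_0=q/(32D)$.*

*Proof.* We use two standard facts [23, Chapter 4]. The unit sphere of $\mathbb R^r$ has a $\delta$-net of size at most $(1+2/\delta)^r$. The maximum of a nonnegative quadratic form on the sphere is at most twice its maximum on a $1/4$-net.

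For a fixed $\xi$ and a set $Q$ of $N$ indices, A-2 and Markov's inequality give
$$\mathbb P\Big(\sum_{i\in Q}\langle V_i,\xi\rangle^2>D^2\tau\Big)\le2^Ne^{-\tau}.$$
Take $\tau=N\log(2ek/N)+r\log9+qk$. A union bound over $Q$ and a $1/4$-net shows that, with probability at least $1-e^{-qk}$, this sum is at most $2D^2\tau$ for all $Q$ and all $\xi$. The choice $N=k$ gives (a). The choice $N=3qk$ gives (b), since the maximum over $w$ is attained at an indicator vector.

For (c), take a $\delta$-net with $\delta=\alpha_0\sqrt{q/(2C_0)}$. For a net point $\xi'$, we have $\mathbb P(|\langle V_i,\xi'\rangle|<2\alpha_0)\le q/8$. By Chernoff's bound, this inequality holds for $qk/2$ or more indices with probability at most $(e/4)^{qk/2}$. The hypothesis on $qk$ absorbs the union bound over the net. If $\|\xi-\xi'\|\le\delta$, then (a) shows that at most $qk/2$ indices have $|\langle V_i,\xi-\xi'\rangle|>\alpha_0$. This proves (c).

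If (C2) fails, the $a_i$ lie in a closed half-space of $\mathcal Y$ whose boundary contains the origin. For $k$ iid symmetric vectors with a density in dimension $r$, Wendel's theorem [25] states that this has probability $2^{1-k}\sum_{j<r}\binom{k-1}{j}$. For $k\ge4r$, Hoeffding's inequality bounds it by $e^{-(k-1)/8}$. ∎

## 4 Examples and Relation to Numerical Experiments

We report no new simulations. This section relates Theorem 1 to the experiments of [4] and shows where its assumptions matter.

**Signal size acts as a step size.** The first experiment of [4] uses the sigmoid, $m=10$, $\eta=1$ and a standard Gaussian $A$, and varies $n$ and $k$. For $n\gg m$ we have $s\approx n/m$, so increasing $n$ increases the normalized step. For the sigmoid $C_{\phi'}^2\approx0.045$. At $n=3000$, the initial value of $\frac\eta m\|A\mathcal J\|^2$ is therefore about 13 or more, and convergence is nonetheless reported at $k=900$. Theorem 1 proves this kind of trade-off between width and step size for the softplus. It does not cover the sigmoid.

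**The statement fails for other standard activations.** With the identity activation, (1) diverges from generic points once $\|K(\mathbf 1)\|>2$. With the ReLU, any $W_0$ such that $W_0u$ has negative entries is a fixed point.

For the sigmoid or the hyperbolic tangent, take $y=Ag(u,0)$, so that $L$ is even and bounded. Suppose that $\phi'(0)^2\|K(\mathbf 1)\|>2$. The coercive function $\|z\|^2-L(z)$ then takes negative values near 0, so it has a minimizer $z\neq0$ with $L(z)>0$. At this point $\nabla L(z)=2z$, and gradient descent alternates between $z$ and $-z$ forever. This happens at every width.

**Stable solutions exist at nearly linear width.** Suppose only that $k\ge Cr\bar s\log^2\bar s$. With high probability, (C2) and (C3) hold with $qk\ge r$. By Carathéodory's theorem, $\zeta=\operatorname{av}[ha]$ for some $h\ge0$ with at most $r$ nonzero entries. A convex combination of $h$ and the positive solution $h^*$ of Lemma 5, with a small weight on $h^*$, gives a zero of $L$ with $\operatorname{av}[\phi'(z)^2]\le2q$. It satisfies (4) by (C3).

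In the setting of the first remark after Theorem 1, the obstruction (5) is thus sharp up to logarithms. The higher power of $s$ in (3) is needed only in our proof that every trajectory reaches a solution.

## 5 Conclusion and Future Work

For the two-layer DIP with a softplus-type activation, width can replace both a small step size and a careful initialization. Gradient descent on the square loss has no divergent phase. It converges from every starting point once the width exceeds a bound that is linear in the rank and polynomial in the step size. The mechanism is specific to discrete time: the discretization error moves the walls in one direction only, until the step becomes stable.

Several questions remain open. The first is the optimal exponent of $s$, which may differ between convergence from every initialization and from almost every one, together with the true role of $\kappa$. The second is the length of the transient from a Gaussian initialization. The third is how large steps change the component of the reconstruction in $\ker(A)$.
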